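\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Worst-Case Dimension of Hamming Embeddings\\ up to Decoding Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Oliveira and Firer proved that every finite metric has the same minimum distance decoder as a subset of a binary Hamming cube. We show that, for metrics on $n$ points, the worst-case dimension of this cube is $n^3/\sqrt3+O(n^2\log n)$. For linear embeddings of translation invariant metrics over $\F_2^k$, the worst-case dimension is $\Theta(6^k)$.

We also treat metrics whose decoder never has a tie. For these, the two worst-case dimensions are $\frac{\sqrt3}{4}n^3+O(n^{5/2})$ and $\Theta(2^{5k/2})$.
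\end{abstract}

\noindent keywords: Coding Theory; Decoding Equivalence; Hypercube Embeddings; Ordinal Embeddings; Zero-sum Sequences.

\section{Introduction}

Much of Coding Theory is written in terms of the Hamming metric, whose minimum distance decoder is the maximum likelihood decoder of the binary symmetric channel. Other channels call for other metrics. The study of which channels are matched to a metric goes back to Massey \cite{massey}; see \cite{fw,poplawski,qureshi} for more recent work. D'Oliveira and Firer \cite[Theorems 2 and 3]{df} showed that the Hamming metric covers all of these cases: any finite semimetric can be mapped into a Hamming cube without changing its decoder, and the map can be taken linear if the semimetric is translation invariant over $\F_2^k$.

The cost of this universality is the dimension of the cube. The theorems of \cite{df} state no bound on it, and the case of $n$ arbitrary points is deduced there from the linear case over $\F_2^n$. The closest later work that we know is \cite{df2}, which gives lower and upper bounds for translation invariant metrics.\footnote{We describe \cite{df2} from its published abstract, and use none of its results.} To our knowledge, the order of growth has not been determined in either case. Related problems are order-preserving embeddings into Euclidean space, where the worst-case dimension is linear in $n$ \cite{bl}, and short linear codes with distinct weights \cite{an}, where the order of the weights is not prescribed.

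We find the worst-case dimension asymptotically for general embeddings, and up to a constant factor for linear ones. In both cases the answer depends on whether the decoder is allowed to have ties.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & all semimetrics & semimetrics without ties\\ \hline
linear embeddings of $\F_2^k$ & $\Theta(6^k)$ & $\Theta(2^{5k/2})$\\
embeddings of $n$ points & $\frac{1}{\sqrt3}n^3+O(n^2\log n)$ & $\frac{\sqrt3}{4}n^3+O(n^{5/2})$
\end{tabular}
\end{center}

\noindent The first row concerns translation invariant semimetrics. All four lower bounds are proved for metrics.

The sections are arranged as follows.

Section \ref{sec:def} defines the dimensions that we estimate.

Section \ref{sec:weights} studies the weight patterns of linear maps. It bounds the gaps between consecutive weights by a zero-sum theorem, and builds sets on which large gaps are unavoidable.

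Section \ref{sec:dist} studies the distance patterns of arbitrary maps. It realizes a pattern exactly in a dimension governed by its largest eigenvalue, and gives a matching obstruction.

Section \ref{sec:emb} contains the two main results, Theorems \ref{thm:lin} and \ref{thm:gen}.

Section \ref{sec:ties} proves their counterparts for decoders without ties.

\section{Distances, Embeddings and Dimensions}\label{sec:def}

We keep the terminology of \cite{df}. A \emph{semimetric} on a finite set $X$ is a symmetric function $d:X\times X\to\mathbb{R}_{\ge0}$ that vanishes exactly on the diagonal. If all its nonzero values lie in $[1,2]$, it is a metric. We write $H^N$ for $\F_2^N$ with the Hamming metric $d_H$ and the Hamming weight $\omega_H$.

Two semimetrics are \emph{decoding equivalent} if, for every code $C\subseteq X$ and every $z\in X$, they select the same set of codewords nearest to $z$. By \cite[Proposition 1]{df}, this happens if and only if they order the distances from each point in the same way, ties included.

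\begin{definition}
A \emph{decoding embedding} of $d$ is a map $f:X\to H^N$ such that, for all $x,y,z\in X$,
\[ d(x,z)<d(y,z)\iff d_H(f(x),f(z))<d_H(f(y),f(z)). \]
We say that $d$ is \emph{tie-free} if $d(x,z)\ne d(y,z)$ whenever $x\neq y$.
\end{definition}

A translation invariant semimetric over $\F_2^k$ is given by its weight $\omega(x)=d(x,0)$. A linear map $f$ is a decoding embedding of it if and only if $\omega$ and $\omega_H\circ f$ induce the same weak ordering of $\F_2^k$.

\begin{definition}
Let $N(n)$ be the least $N$ such that every semimetric over $[n]$ has a decoding embedding into $H^N$. Let $L(k)$ be the least $N$ such that every translation invariant semimetric over $\F_2^k$ has a linear decoding embedding into $H^N$. Restricting to tie-free semimetrics defines $N^*(n)$ and $L^*(k)$.
\end{definition}

All implied constants are absolute. We will often use the congruence
\begin{equation}\label{eq:parity}
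d_H(x,y)\equiv\omega_H(x)+\omega_H(y)\pmod 2 .
\end{equation}

\begin{example}\label{ex:parity}
Suppose that some point $o$ is at the same distance from all the other points. Under a decoding embedding, the images of those points are equidistant from $f(o)$. By \eqref{eq:parity}, the distances among them are all even. Thus ties at a single point force every other strict inequality to have a gap of at least $2$.
\end{example}

\section{Weight Patterns}\label{sec:weights}

For $a,x\in\F_2^k$, put $\chi_a(x)=(-1)^{a\cdot x}$ and $\phi_a=(1-\chi_a)/2$. The functions $\omega_H\circ f$, for linear $f:\F_2^k\to H^N$, are exactly the sums of $N$ functions $\phi_a$, repetitions allowed. For $x\ne0$,
\begin{equation}\label{eq:simplex}
\sum_{a\neq0}\phi_a(x)=2^{k-1}.
\end{equation}
As in \cite{df}, we will use \eqref{eq:simplex} to remove negative coefficients without changing the ordering.

\begin{lemma}\label{lem:fourier}
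Let $u:\F_2^k\to[0,S]$ satisfy $u(0)=0$. There are unique real numbers $m_a$ such that $u=\sum_{a\ne0}m_a\phi_a$. They satisfy $|m_a|\le S$ and $\sum_a m_a\le 2S$.
\end{lemma}

\begin{proof}
Write $u=\sum_a\hat u(a)\chi_a$, with $\hat u(a)=2^{-k}\sum_xu(x)\chi_a(x)$. Since $\sum_a\hat u(a)=u(0)=0$, the required identity holds if and only if $m_a=-2\hat u(a)$ for all $a\neq0$. In that case $\sum_am_a=2\hat u(0)\le2S$. For $a\ne0$, the character $\chi_a$ takes each sign $2^{k-1}$ times, so $|\hat u(a)|\le S/2$.
\end{proof}

The difficulty is to make the $m_a$ integers while keeping $S$ small. We use Olson's theorem \cite{olson}: \emph{in a group $\bigoplus_i\Z/p^{e_i}\Z$, with $p$ prime, every sequence of more than $\sum_i(p^{e_i}-1)$ elements has a nonempty subsequence with sum zero.}

\begin{proposition}\label{pro:olson}
Let $\omega$ be the weight of a translation invariant semimetric over $\F_2^k$. There is an integer combination $u$ of the $\phi_a$ that induces the same weak ordering as $\omega$ and satisfies $0\le u\le(3^k-1)/2$.
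\end{proposition}

\begin{proof}
The monomials $x^I=\prod_{i\in I}x_i$, for $\emptyset\ne I\subseteq[k]$ and $x_i\in\{0,1\}$, form a basis of the group of integer-valued functions that vanish at $0$. Let $\Lambda$ be the subgroup generated by the functions $2^{|I|-1}x^I$. Identifying sets with their indicator vectors, we have
\[ 2^{|I|-1}x^I=\frac12\prod_{i\in I}(1-\chi_{\{i\}})=-\sum_{J\subseteq I}(-1)^{|J|}\phi_J . \]
So every element of $\Lambda$ is an integer combination of the $\phi_a$. The quotient by $\Lambda$ is $\Gamma=\bigoplus_{I\neq\emptyset}\Z/2^{|I|-1}\Z$.

Let $\omega_1<\dots<\omega_r$ be the nonzero values of $\omega$, and let $u_i$ be the indicator function of $\{x:\omega(x)\ge\omega_i\}$. For any positive integers $g_i$, the function $u=\sum_ig_iu_i$ induces the same weak ordering as $\omega$, and its maximum is $\sum_i g_i$. Choose the $g_i$ so that $u\in\Lambda$ and $\sum_i g_i$ is least. Such a choice exists, since $g_i=2^{k-1}$ gives $u\in\Lambda$.

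Consider the sequence in $\Gamma$ consisting of $g_i-1$ copies of the class of $u_i$, for each $i$. It has no nonempty subsequence with sum zero, because removing one would contradict minimality. By Olson's theorem and $r\le2^k-1$,
\[ \sum_ig_i\le r+\sum_{I\ne\emptyset}\bigl(2^{|I|-1}-1\bigr)\le\sum_{I\neq\emptyset}2^{|I|-1}=\frac{3^k-1}{2}. \qedhere\]
\end{proof}

We turn to obstructions. A \emph{subcube} of dimension $j$ is obtained by fixing all but $j$ coordinates. For $k\ge2$, let $X_0$ and $X_1$ be the subcubes $x_k=0$ and $x_k=1$. We identify $X_1$ with $\F_2^{k-1}$. The \emph{sign} of a vector $x$ is $\varepsilon(x)=(-1)^{\omega_H(x)}$. Part (a) below is a form of the familiar divisibility properties of weights (cf.\ \cite{ward}).

\begin{lemma}\label{lem:constraints}
Let $f:\F_2^k\to H^N$ be linear, with $k\ge2$, and let $w=\omega_H\circ f$.
\begin{enumerate}
\item[(a)] If $F$ is a subcube of dimension $j\ge1$, then $2^{j-1}$ divides $\sum_{x\in F}\varepsilon(x)w(x)$.
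\item[(b)] If $W$ is the minimum of $w$ on $X_0\setminus\{0\}$, then $\sum_{x\in X_1}(W-w(x))\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $a$ we have $\sum_F\varepsilon\phi_a=-\frac12\sum_F\varepsilon\chi_a\in\{0,\pm2^{j-1}\}$. This gives (a).

Each $\phi_a$ either vanishes on $X_0$ or has sum $2^{k-2}$ on both $X_0$ and $X_1$. Hence $(2^{k-1}-1)W\le\sum_{X_0}w\le\sum_{X_1}w$. The sum in (b) is therefore at most $W$, and $W\le N$.
\end{proof}

\begin{example}
If $w$ is constant on $X_1$ except at one point, then (a), with $F=X_1$, shows that its two values there differ by at least $2^{k-2}$.
\end{example}

The next lemma allows us to force many such gaps at once. Its proof uses random families of small sets, in the spirit of Talagrand's random monotone functions \cite{talagrand}.

\begin{lemma}\label{lem:cells}
For all large $h$, there are pairwise disjoint sets $C_1,\dots,C_r\subseteq\F_2^h$, covering at most half of $\F_2^h$, and subcubes $F_1,\dots,F_r$ of dimensions $j_1\ge\dots\ge j_r\ge1$, such that $\sum_s2^{j_s}\ge3^h/500$ and
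\[ \sum_{x\in F_s\cap C_{s'}}\varepsilon(x)=\begin{cases}\pm1&\text{if }s'=s,\\0&\text{if }s'>s.\end{cases} \]
\end{lemma}

\begin{proof}
Put $b=\lfloor h/50\rfloor$ and $\gamma=b/(4h)$. Let $T$ be the set of integers in $[0.3h,0.35h]$. For large $h$,
\begin{equation}\label{eq:binom}
\sum_{t\in T}\binom ht\le2^{0.94h},\qquad \sum_{t\in T}\binom ht2^{h-t}=(1-o(1))3^h .
\end{equation}
The first estimate holds because the binary entropy of $0.35$ is less than $0.94$. The second is the law of large numbers for the binomial distribution with parameter $1/3$. Also, $\binom tb/\binom{t+1}b\le1-b/h$ for $t\in T$, so
\begin{equation}\label{eq:geom}
\sum_{t'\in T,\ t'\ge t}\gamma\Big/\binom{t'}b\ \le\ \frac14\Big/\binom tb .
\end{equation}

Give each $b$-element set $A\subseteq[h]$ the label $t\in T$ with probability $\gamma/\binom tb$, and no label with the remaining probability. This is possible by \eqref{eq:geom}. Choose also a uniform vector $z_A\in\F_2^h$ for each $A$. All choices are independent.

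Call $(A,D)$ a \emph{candidate} if $A\subseteq D\subseteq[h]$ and $A$ has label $|D|$. Define
\begin{align*}
C(A,D)&=\{x: x\text{ agrees with }z_A+1_D\text{ outside }A\},\\
F(A,D)&=\{x: x\text{ agrees with }z_A+1_D\text{ on }D\}.
\end{align*}
A candidate is \emph{good} if
\begin{enumerate}
\item[(i)] no $b$-element subset $A'\neq A$ of $D$ has a label $\ge|D|$, and
\item[(ii)] $C(A,D)\cap C(A',D')=\emptyset$ for every candidate $(A',D')$ with $A'\ne A$.
\end{enumerate}

Condition on $(A,D)$ being a candidate. By \eqref{eq:geom}, (i) fails with probability at most $1/4$. The expected number of candidates with $A'\ne A$ is at most $\gamma\sum_{t\in T}\binom ht\le2^{0.94h}$. Given the labels, each of the corresponding sets meets $C(A,D)$ with probability at most $2^{2b-h}$. So (ii) fails with probability at most $2^{-0.02h}$, and the candidate is good with probability at least $1/2$. By \eqref{eq:binom},
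\[ \E\sum_{(A,D)\text{ good}}2^{h-|D|}\ge\frac\gamma2\sum_{t\in T}\binom ht2^{h-t}\ge\frac{3^h}{500}. \]
Fix an outcome in which the sum is at least this large. List the good candidates by nondecreasing $|D|$. Let $C_s$ and $F_s$ be the two sets of the $s$th one, so that $j_s=h-|D|$.

The $C_s$ are disjoint. For different sets $A$ this is (ii), and for the same $A$ it holds because the sets $D$ differ outside $A$. By (i), each $D$ occurs in at most one good candidate. Hence the $C_s$ cover at most $2^{0.94h+b}\le2^{h-1}$ points.

Finally, let $(A,D)$ and $(A',D')$ be good, with $|D'|\ge|D|$. If $A'\ne A$, then (i) gives a coordinate in $A'\setminus D$. Flipping it preserves $F(A,D)\cap C(A',D')$ and reverses signs, so the signed sum is zero. If $A'=A$, then $|D'|=|D|$. A common point of the two sets forces $D\setminus A\subseteq D'$, hence $D'=D$. In that case $z_A+1_D$ is the only common point.
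\end{proof}

\section{Distance Patterns}\label{sec:dist}

We now drop linearity. Adding a constant to all distances between distinct points does not affect the decoder, so we need to realize a pattern only up to such a constant. Throughout this section $n\ge2$. The first lemma realizes small even patterns, and will serve to correct rounding errors.

\begin{lemma}\label{lem:correct}
Let $y_{ij}=y_{ji}$ be integers with $|y_{ij}|\le t$, for distinct $i,j\in[n]$. There are an integer $c$ and a map $g:[n]\to H^N$, with $N=O(n^2\log n+nt)$, such that $d_H(g(i),g(j))=c+2y_{ij}$ for all $i\ne j$.
\end{lemma}

\begin{proof}
We may take $t$ to be an integer. Let $q$ be the power of two in $[n,2n)$. Regard $[n]$ as a subset of $\F_q$, and extend $y$ by zeros.

Let $s$ be a power of two with $2\le s\le q$, and let $G$ be any graph on $\F_q$. We claim that there are words of length $2q(q-1)$, indexed by $\F_q$, whose distances equal a constant minus $s$ on the edges of $G$, and that constant on the other pairs.

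Fix an additive subgroup $U\subseteq\F_q$ of size $s$ containing $1$. For each $a\neq0$ and each coset of $aU$, take a new binary vector space with $2s$ elements. Assign a linear hyperplane of this space to each point of the coset. Use distinct hyperplanes, except that $x$ and $x+a$ receive the same one when $\{x,x+a\}$ is an edge. There are $2s-1\ge s$ hyperplanes available. Each has $s$ elements, and two distinct ones share $s/2$.

Let $S_x$ be the union, over all $a$, of the hyperplanes assigned to $x$. Then $|S_x|=(q-1)s$. Distinct points $x,x'$ lie in the same coset of $aU$ for exactly $s-1$ values of $a$, one of which is $x+x'$. So $|S_x\cap S_{x'}|$ is $(s-1)s/2$, plus $s/2$ if $\{x,x'\}$ is an edge. The indicator vectors of the $S_x$ prove the claim.

Each number $2(t-y_{ij})$ is a sum of distinct terms among $2,4,\dots,q/2$ and at most $\lfloor4t/q\rfloor$ terms equal to $q$. Apply the claim once for each of these possible terms, taking as edges the pairs that use it, and concatenate. The length is at most $2q^2(\log_2q+4t/q)$.
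\end{proof}

Next we construct random signs with nearly prescribed correlations. Choosing each sign with a bias linear in the past is the method of Qaqish \cite{qaqish}, and it also underlies the self-balancing walk of \cite{als}. We need a version in which the bias is truncated.

\begin{lemma}\label{lem:signs}
Let $K$ be a symmetric $n\times n$ matrix with unit diagonal and least eigenvalue at least $\delta>0$. Suppose that $\sum_{j\ne i}K_{ij}^2\le\eta\delta$ for all $i$, where $0<\eta\le1/8$. Then there is a random vector $Y\in\{-1,1\}^n$ with
\[ |\E Y_iY_j-K_{ij}|\le8e^{-1/(8\eta)}\qquad\text{for all }i,j. \]
\end{lemma}

\begin{proof}
Write $K=TDT^{\top}$, with $T$ unit lower triangular and $D$ diagonal. Let $K'$ be the leading principal submatrix of order $i-1$, and let $a=(K_{ij})_{j<i}$. The Schur complement formula gives
\[ \sum_{j<i}T_{ij}^2D_{jj}=1-D_{ii}=a^{\top}(K')^{-1}a\le\eta . \]
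Thus every $D_{jj}$ is at least $1-\eta$, and $\sum_{j<i}T_{ij}^2\le2\eta\le1/4$.

For $i=1,\dots,n$ in turn, put $\mu_i=\sum_{j<i}T_{ij}\xi_j$, and let $\bar\mu_i$ be the point of $[-1,1]$ nearest to $\mu_i$. Choose $Y_i\in\{-1,1\}$ with conditional mean $\bar\mu_i$, and put $\xi_i=Y_i-\bar\mu_i$. The $\xi_i$ are martingale differences, each conditionally confined to an interval of length $2$. By the Azuma--Hoeffding inequality, $\Pr(|\mu_i|>u)\le2e^{-u^2/(4\eta)}$. With $\theta=e^{-1/(8\eta)}$, it follows that
\[ \E(\mu_i-\bar\mu_i)^2\le\int_1^\infty4ue^{-u^2/(4\eta)}\,du=8\eta\theta^2\le\theta^2 . \]

Let $Z=T\xi$, so that $Z_i=Y_i+\mu_i-\bar\mu_i$. By Cauchy--Schwarz, $|\E Z_iZ_j-\E Y_iY_j|\le3\theta$ for all $i,j$. The $\xi_i$ are orthogonal, so $\E ZZ^{\top}=K+T\Delta T^{\top}$ for a diagonal matrix $\Delta$. Since $\E Y_i^2=K_{ii}=1$, we get
\[ \Bigl|\Delta_{ii}+\sum_{j<i}T_{ij}^2\Delta_{jj}\Bigr|\le3\theta . \]
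Taking $i$ with $|\Delta_{ii}|$ largest shows that $|\Delta_{ii}|\le4\theta$ for all $i$. The rows of $T$ have squared norm at most $5/4$, so the entries of $T\Delta T^{\top}$ are at most $5\theta$ in absolute value. Adding the two errors gives $8\theta$.
\end{proof}

We can now realize large patterns exactly. Making a Gram matrix positive by enlarging its diagonal is the standard approach to Euclidean ordinal embeddings (see \cite{bl}). The parity condition below comes from \eqref{eq:parity}, and is the usual one for Hamming distances (see \cite{dl}).

\begin{proposition}\label{pro:realize}
Let $B$ be a symmetric $n\times n$ integer matrix with zero diagonal, with $|B_{ij}|\le n^2$, and with largest eigenvalue $\lambda$. Suppose that $B_{ij}\equiv p_i+p_j\pmod2$ for some $p\in\{0,1\}^n$. Then there are an integer $c$ and an injective map $f:[n]\to H^N$ such that $d_H(f(i),f(j))=c+B_{ij}$ for all $i\neq j$, and
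\[ N\le\max\{2\lambda,\ n^3/4\}+O(n^2\log n). \]
\end{proposition}

\begin{proof}
Put $\sigma=400n^2\ln n$ and $N_0=\max\{2\lambda,n^3/4\}+\sigma$. Since $\lambda\le n^3$, we have $N_0=O(n^3)$. The matrix $K=I-2B/N_0$ has least eigenvalue at least $\delta=\sigma/N_0$, and
\[ \sum_{j\ne i}K_{ij}^2\le\frac{4n^5}{N_0^2}\le\frac{\delta}{25\ln n}. \]
Lemma \ref{lem:signs} gives $Y$ with $|\E Y_iY_j-K_{ij}|\le8n^{-3}$. Hence
\[ N_0\Pr(Y_i\ne Y_j)=N_0/2+B_{ij}+O(1)\qquad(i\ne j). \]

By Carath\'eodory's theorem, we may keep these $\binom n2$ probabilities while assuming that $Y$ takes at most $\binom n2+1\le n^2$ values. Regard each value $y$ as a binary column of real multiplicity $N_0\Pr(Y=y)$. Round the multiplicities up or down, independently and without bias. By Hoeffding's inequality, a given distance changes by more than $n\sqrt{\ln n}$ with probability at most $2n^{-2}$. So in some outcome no distance changes by more than this. We obtain $n$ words of length at most $N_0+n^2$.

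Append one bit so that the $i$th word has weight congruent to $p_i$. Call the resulting map $f_0$. Each number $d_H(f_0(i),f_0(j))-B_{ij}$ is even, and equals $N_0/2+O(n\sqrt{\log n})$. It can therefore be written as $c_0-2y_{ij}$, with a fixed even integer $c_0$ and integers $y_{ij}=O(n\sqrt{\log n})$. Concatenate $f_0$ with the map of Lemma \ref{lem:correct}, which has length $O(n^2\log n)$. Finally, append the $i$th unit vector of $H^n$ to the $i$th word. This adds $2$ to every distance and makes the map injective.
\end{proof}

We will bound $\lambda$ by the Frobenius norm of $B$. For this to lose nothing, a matrix with evenly spaced entries must be close to a matrix of rank one. This is possible because a uniform random variable is a product of two independent, identically distributed ones. Indeed, for independent standard Gaussians $G$ and $G'$, the product $e^{-G^2/2}e^{-G'^2/2}$ is uniform on $(0,1)$, as in the Box--Muller transform.

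\begin{lemma}\label{lem:vector}
Let $n$ be large, $m=\lfloor n/2\rfloor-1$ and $s=\lfloor\sqrt m/3\rfloor$. A set $V$ of $2m$ points can be split into $2s$ \emph{blocks}, whose sizes differ by at most one, and given values $v_i$, constant on each block, with the following properties.
\begin{enumerate}
\item[(a)] We have $0<|v_i|\le1$, $\sum_iv_i=0$ and $\sum_iv_i^2\le n/\sqrt3$. Exactly $m$ of the values are positive.
\item[(b)] If $q_1\le\dots\le q_R$ are the $R=\binom{2m}2$ products $v_iv_j$ over unordered pairs of distinct points, and $\ell_0=m^2+1$, then
\[ \sum_{\ell=1}^Rq_\ell(\ell-\ell_0)\ge\frac{n^4}{24}-O(n^3). \]
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $e^{-G^2/2}$ has density $(\pi\ln(1/x))^{-1/2}$ on $(0,1)$. Its quantile function $\psi$ therefore satisfies
\[ \int_0^1\psi^2=\E e^{-G^2}=\frac1{\sqrt3},\qquad\int_0^1(\psi')^2=\pi\int_0^1\ln\frac1\psi=\frac\pi2 . \]
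Split $(0,1)$ into $s$ intervals, whose lengths are multiples of $1/m$ and differ by at most $1/m$. Let $\bar\psi$ be the average of $\psi$ on each interval. On an interval $J$, Cauchy--Schwarz gives $\int_J(\psi-\bar\psi)^2\le|J|^2\int_J(\psi')^2$. Thus $\|\psi-\bar\psi\|_2^2=O(1/n)$. By orthogonality,
\[ 1/\sqrt3-O(1/n)\le\|\bar\psi\|_2^2\le1/\sqrt3 . \]
For each interval $J$ make two blocks of $m|J|$ points, with values $\bar\psi|_J$ and $-\bar\psi|_J$. This gives (a).

Let $i,j$ be independent uniform points of $V$. Couple $v_i$ and $v_j$ with two independent copies of $\pm\psi$, where the signs are uniform. The product $Z$ of these copies is uniform on $[-1,1]$. All factors are bounded by $1$, so $\E(v_iv_j-Z)^2=O(1/n)$. Also $\E(v_iv_j)^2=\|\bar\psi\|_2^4=1/3-O(1/n)$.

If $j=i$, which has probability $1/(2m)$, replace $j$ by a uniform point different from $i$. The resulting product $Q$ is distributed as $q_\ell$ for a uniform $\ell$, and it satisfies the same two estimates. Therefore
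\[ \E QZ=\tfrac12\bigl(\E Q^2+\E Z^2-\E(Q-Z)^2\bigr)\ge\tfrac13-O(1/n). \]
By the rearrangement inequality,
\[ \E QZ\le\int_0^1q_{\lceil Rt\rceil}(2t-1)\,dt=\frac2{R^2}\sum_\ell q_\ell\Bigl(\ell-\frac{R+1}2\Bigr). \]
Now (b) follows from $R=n^2/2-O(n)$, $\ell_0-(R+1)/2=O(n)$ and $\sum_\ell q_\ell=-\frac12\sum_iv_i^2=O(n)$.
\end{proof}

\begin{proposition}\label{pro:obstruction}
With the notation of Lemma \ref{lem:vector}, list the pairs of $V$ so that the $\ell$th pair has product $q_\ell$. Let $f:V\to H^N$, and let $D_\ell$ be the distance between the images of the $\ell$th pair. Suppose that $D_1\le\dots\le D_R$ and that
\[ D_{\ell'}-D_\ell\ge\gamma(\ell'-\ell)-\kappa\qquad\text{for all }\ell<\ell', \]
where $1\le\gamma\le2$ and $\kappa\ge0$. Then $N\ge\gamma n^3/(2\sqrt3)-O(n^2+\kappa n)$.
\end{proposition}

\begin{proof}
Put $c=D_{\ell_0}$. The product $q_\ell$ is negative for $\ell<\ell_0$ and positive otherwise. So the hypothesis and Lemma \ref{lem:vector} give
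\[ \sum_\ell q_\ell(D_\ell-c)\ge\gamma\sum_\ell q_\ell(\ell-\ell_0)-\kappa R\ge\frac{\gamma n^4}{24}-O(n^3+\kappa n^2). \]
A coordinate of $f$ that equals $1$ exactly on $S\subseteq V$ contributes $-(\sum_{i\in S}v_i)^2$ to $\sum_\ell q_\ell D_\ell$. Hence $\sum_\ell q_\ell D_\ell\le0$, and
\[ \sum_\ell q_\ell(D_\ell-c)\le\frac c2\sum_iv_i^2\le\frac{cn}{2\sqrt3}. \]
Thus $c\ge\gamma n^3/(4\sqrt3)-O(n^2+\kappa n)$.

The $m$ points with $v_i>0$ have images at mutual distance at least $c$. Each coordinate separates at most $m^2/4$ of their pairs, so $c\binom m2\le Nm^2/4$; this is Plotkin's argument. We conclude that $N\ge2c(1-1/m)$.
\end{proof}

\section{Embedding Semimetrics into the Hamming Cube}\label{sec:emb}

We begin with the translation invariant case.

\begin{theorem}\label{thm:lin}
For every $k\ge1$, we have $L(k)\le\frac12(2^k+1)(3^k-1)$. For all large $k$, there is a translation invariant metric over $\F_2^k$ whose linear decoding embeddings all have dimension at least $6^k/12000$. In particular, $L(k)=\Theta(6^k)$.
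\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $S=(3^k-1)/2$, and take $u=\sum_{a\ne0}m_a\phi_a$ from Proposition \ref{pro:olson}. By Lemma \ref{lem:fourier}, the numbers $m_a+S$ are nonnegative integers with sum at most $(2^k+1)S$. Let $f$ have $m_a+S$ coordinates equal to $x\mapsto a\cdot x$, for each $a\neq 0$. By \eqref{eq:simplex}, $\omega_H(f(x))=u(x)+2^{k-1}S$ for $x\ne0$. So $f$ is a decoding embedding.

\emph{Lower bound.} Apply Lemma \ref{lem:cells} to $X_1$, with $h=k-1$. Let $C_0$ be the part of $X_1$ not covered by $C_1,\dots,C_r$, so that $|C_0|\ge2^{h-1}$. Define $\omega(0)=0$ and
\[ \omega(x)=\begin{cases}1+s/(r+1)&\text{if }x\in C_s,\ 0\le s\le r,\\2&\text{if }x\in X_0\setminus\{0\}.\end{cases} \]
This is the weight of a metric. Let $f$ be a linear decoding embedding of it into $H^N$, and put $w=\omega_H\circ f$. Then $w$ has a constant value $\beta+g_s$ on $C_s$, and a constant value $W$ on $X_0\setminus\{0\}$, where
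\[ 0=g_0<g_1<\dots<g_r<W-\beta . \]

Take the signed sum of $w$ over $F_s$. The constant $\beta$ cancels. By Lemma \ref{lem:cells}, what remains is $\pm g_s$ plus an integer combination of $g_1,\dots,g_{s-1}$. By Lemma \ref{lem:constraints}(a), this is divisible by $2^{j_s-1}$. The $j_s$ are nonincreasing, so induction shows that $2^{j_s-1}$ divides $g_1,\dots,g_s$. Hence $g_s-g_{s-1}\ge2^{j_s-1}$ for every $s$, and $g_r\ge3^h/1000$.

All terms of the sum in Lemma \ref{lem:constraints}(b) are positive, and those with $x\in C_0$ exceed $g_r$. Therefore $N\ge|C_0|g_r\ge6^h/2000=6^k/12000$.
\end{proof}

For arbitrary semimetrics we also obtain the leading constant.

\begin{theorem}\label{thm:gen}
Every semimetric over $[n]$, $n\ge2$, has a decoding embedding of dimension at most $n^3/\sqrt3+O(n^2\log n)$. The embedding can be chosen to preserve the weak ordering of all $\binom n2$ distances. Conversely, there is a metric over $[n]$ whose decoding embeddings all have dimension at least $n^3/\sqrt3-O(n^2)$. In particular,
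\[ N(n)=\frac{n^3}{\sqrt3}+O(n^2\log n). \]
\end{theorem}

\begin{proof}
\emph{Upper bound.} List the $P=\binom n2$ pairs as $e_1,\dots,e_P$, by nondecreasing distance, and put $\ell_1=\lceil P/2\rceil$. Since $P+1\le n^2/2$,
\begin{equation}\label{eq:squares}
\sum_{\ell=1}^P(\ell-\ell_1)^2\le\frac{P^3+2P}{12}\le\frac{n^6}{96}.
\end{equation}
Let $\rho(e)$ be the rank of $d(e)$ among the distinct nonzero values of $d$. Define a symmetric matrix with zero diagonal by $B_e=2(\rho(e)-\rho(e_{\ell_1}))$. Its entries are even, and $|B_{e_\ell}|\le2|\ell-\ell_1|\le n^2$. By \eqref{eq:squares}, its largest eigenvalue satisfies
\[ \lambda^2\le\sum_{i,j}B_{ij}^2\le8\cdot\frac{n^6}{96}=\frac{n^6}{12}. \]
Thus $2\lambda\le n^3/\sqrt3$. Proposition \ref{pro:realize}, with $p=0$, gives the embedding.

\emph{Lower bound.} We may assume that $n$ is large. Take $V\subset[n]$ as in Lemma \ref{lem:vector}, and two points $o,z$ outside $V$. A decoder compares only pairs that share a point. We therefore arrange all pairs of $V$ in a sequence in which consecutive pairs share a point.

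A \emph{cell} is the set of pairs joining two given blocks, or the set of pairs within one block. The product $v_iv_j$ is constant on a cell. For each cell, choose one of its blocks, and list that block as $x_1,\dots,x_g$. Call $x_1$ and $x_g$ the \emph{gates} of the cell. A block has at least $9s$ points and belongs to $2s$ cells, so we can make all the gates of all the cells distinct.

List the pairs of each cell row by row, as follows.
\begin{itemize}
\item If the cell has a second block $Q$, row $t$ consists of the pairs $\{x_t,y\}$ with $y\in Q$. Their order is arbitrary, except that each row after the first starts with the $y$ that ended the previous row.
\item If the cell lies within one block, row $t$ is $\{x_t,x_g\},\{x_t,x_{g-1}\},\dots,\{x_t,x_{t+1}\}$, for $t<g$.
\end{itemize}
Put $\{z,x_1\}$ before this list and $\{z,x_g\}$ after it. Then concatenate the lists of all the cells, in nondecreasing order of their products. No pair is repeated, and consecutive pairs share a point.

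Define $d$ to increase strictly along this sequence, with values in $[1,2]$, and to equal $1$ on all remaining pairs. This is a metric, and $o$ is equidistant from all other points. Under any decoding embedding, the Hamming distances increase strictly along the sequence. By Example \ref{ex:parity}, they are even. So Proposition \ref{pro:obstruction} applies with $\gamma=2$ and $\kappa=0$.
\end{proof}

Recall that a channel over $[n]$ is \emph{matched} to a distance if, for every code, its maximum likelihood decoder is the minimum distance decoder.

\begin{corollary}
If a channel over $[n]$ is matched to a metric, then it is matched to $d_H(f(i),f(j))$ for some $f:[n]\to H^N$ with $N\le n^3/\sqrt3+O(n^2\log n)$. Some such channels require $N\ge n^3/\sqrt3-O(n^2)$.
\end{corollary}

\begin{proof}
If a channel is matched to $d$, then the distances matched to it are exactly those decoding equivalent to $d$. Moreover, every metric is matched to some channel \cite{fw}. For instance, take transition probabilities $1/n-\epsilon\,d(i,j)$ for $i\ne j$, with $\epsilon>0$ small, and put the remaining mass on the diagonal. Now apply Theorem \ref{thm:gen}.
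\end{proof}

\section{Decoders without Ties}\label{sec:ties}

Both lower bounds of Section \ref{sec:emb} use ties. We now measure how much of the dimension is due to them.

In the linear case, the absence of ties allows rounding. We use the following form of Spencer's theorem \cite{spencer,lsv}: \emph{there is a constant $C>0$ such that, for every $M\times M$ matrix $A$ with entries in $\{0,1\}$ and every $y\in\mathbb{R}^M$, some $y'\in\Z^M$ satisfies $\|y-y'\|_\infty\le1$ and $\|A(y-y')\|_\infty\le C\sqrt M$.}

\begin{theorem}\label{thm:linfree}
For linear embeddings of tie-free translation invariant semimetrics over $\F_2^k$, the worst-case dimension is $L^*(k)=\Theta(2^{5k/2})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $M=2^k-1$. Let $\rho(x)\in\{0,\dots,M\}$ be the rank of $\omega(x)$. Apply Lemma \ref{lem:fourier} to $u=3C\sqrt M\rho$, with $S=3CM^{3/2}$. Round the numbers $m_a+S+1\ge1$ by Spencer's theorem, using the matrix $(\phi_a(x))_{x,a\ne0}$.

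We obtain nonnegative integer multiplicities with sum $O(MS)=O(M^{5/2})$. The weight of the image of $x\ne0$ differs from $u(x)+2^{k-1}(S+1)$ by at most $C\sqrt M$. Distinct values of $u$ differ by at least $3C\sqrt M$, so the ordering is preserved.

\emph{Lower bound.} Now put $M=2^{k-1}$ and $N=L^*(k)$, with $k\ge2$. For each of the $M!$ orderings of $X_1$, choose a tie-free translation invariant metric that induces it and makes every point of $X_1$ lighter than every point of $X_0\setminus\{0\}$. Take a linear decoding embedding into $H^N$, and let $y$ be the restriction of $W-w$ to $X_1$, in the notation of Lemma \ref{lem:constraints}. Then $y$ is positive, $\|y\|_1\le N$, and $y$ determines the ordering.

These $M!$ vectors lie in the lattice generated by the functions $\chi_a/2$, $a\in\F_2^{k-1}$. The generators are orthogonal and have length $\sqrt M/2$. So the centered fundamental cube has volume $(\sqrt M/2)^M$. Its points have Euclidean norm at most $M/4$, hence $\ell_1$ norm at most $M^{3/2}/4$.

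The translates of this cube by our vectors have disjoint interiors, and lie in the $\ell_1$ ball of radius $N+M^{3/2}/4$. Comparing volumes,
\[ M!\,\bigl(\sqrt M/2\bigr)^M\le\frac{(2N+M^{3/2}/2)^M}{M!}. \]
Since $M!\ge(M/e)^M$, this gives $N\ge M^{5/2}/(4e^2)-M^{3/2}/4$.
\end{proof}

In the general case, we are free to choose the parities of the words. This lowers the average gap from $2$ to $3/2$, and in the worst case no further.

\begin{theorem}\label{thm:genfree}
For tie-free semimetrics over $[n]$, the worst-case dimension satisfies
\[ \frac{\sqrt3}4n^3-O(n^{5/2})\le N^*(n)\le\frac{\sqrt3}4n^3+O(n^2\log n). \]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $e_1,\dots,e_P$ and $\ell_1$ as in the proof of Theorem \ref{thm:gen}. Pairs that share a point have different distances. Hence any injective map whose distances increase strictly along this list is a decoding embedding.

Choose $p\in\{0,1\}^n$ uniformly, and put $p(\{i,j\})=p_i+p_j$. Let $B_{e_{\ell_1}}\in\{0,1\}$ have the parity of $p(e_{\ell_1})$. Define the other off-diagonal entries of $B$ by
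\[ B_{e_{\ell+1}}-B_{e_\ell}=\tfrac32+\tfrac12\zeta_\ell,\qquad\zeta_\ell=(-1)^{p(e_\ell)+p(e_{\ell+1})}. \]
Then $B_e\equiv p(e)\pmod2$ and $|B_e|\le P+1\le n^2$.

Each $\zeta_\ell$ has mean zero. Two of them are uncorrelated unless the corresponding symmetric differences $e_\ell\triangle e_{\ell+1}$ coincide. A given set occurs as such a difference $O(n)$ times. So $B_{e_\ell}$ has mean $\frac12+\frac32(\ell-\ell_1)$ and variance $O(n^3)$. By \eqref{eq:squares},
\[ \E\sum_{i,j}B_{ij}^2\le\frac92\cdot\frac{n^6}{96}+O(n^5)=\frac{3n^6}{64}+O(n^5). \]
For some $p$ we therefore have $2\lambda\le\frac{\sqrt3}4n^3+O(n^2)$. Apply Proposition \ref{pro:realize}.

\emph{Lower bound.} Use the sequence of pairs from the proof of Theorem \ref{thm:gen}, but now give all pairs of $[n]$ distinct distances in $[1,2]$, increasing along the sequence. We specify the order of the rows in a cell with second block $Q$ by means of Walecki's zigzag.

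Identify $Q$ with $\Z/b\Z$, where $b=|Q|=O(\sqrt n)$. Let $\pi$ consist of the first $b$ terms of $0,1,-1,2,-2,\dots$. Up to sign, its successive differences are $1,2,\dots,b-1$. So each unordered pair of $Q$ is adjacent exactly twice in the $b$ translates of $\pi$. In row $t$ use $\pi+t$, with the required first element moved to the front. This move creates at most two new adjacencies.

Given a decoding embedding $f$, color each point $y$ by the parity of $\omega_H(f(y))$. A step from $\{x,y\}$ to $\{x,y'\}$ raises the Hamming distance by at least $1$. By \eqref{eq:parity}, it raises it by at least $2$ if $y$ and $y'$ have the same color. At most $b^2/4$ pairs of $Q$ have two colors, and the cell has between $b-1$ and $b+1$ rows. So at most $b^2/2+O(b)$ of its steps raise the distance by only $1$. The total increase across the cell is thus at least $3/2$ times its size, minus $O(\sqrt n)$.

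There are $O(n)$ cells, each of size $O(n)$. The cells lying within one block contain $O(n^{3/2})$ pairs in total. Any interval of the sequence meets at most two cells partially. It follows that $D_{\ell'}-D_\ell\ge\frac32(\ell'-\ell)-O(n^{3/2})$ for all $\ell<\ell'$. Proposition \ref{pro:obstruction}, with $\gamma=3/2$ and $\kappa=O(n^{3/2})$, completes the proof.
\end{proof}

\section{Future Work}

The following questions are left open.
\begin{itemize}
\item Do $L(k)/6^k$ and $L^*(k)/2^{5k/2}$ converge, and to which limits?
\item Can the logarithm be removed from the error term of Theorem \ref{thm:gen}?
\item What dimension does a typical metric require, as opposed to the worst one?
\item What are the corresponding dimensions over larger alphabets?
\end{itemize}

\end{document}
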